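\documentclass{amsart}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Follow}{\mathrm{Follow}}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{abstract}
Tabuada and Fraile~\cite{TF19} proposed to stabilize unknown feedback linearizable systems by sampling fast enough. Their controller, like the one in~\cite{FMT20}, measures the output that linearizes the system, and finding that output normally takes a model. We determine what can be done without it for smooth, globally feedback linearizable systems on which no bounds are known. As in~\cite{TF19}, to stabilize means to make trajectories bounded and convergent. When the state is measured, a single sampled-data controller semiglobally stabilizes all the systems with given controllability indices if and only if no index exceeds two. Beyond this threshold, every deterministic controller lets some system escape in finite time at arbitrarily small sampling times. In every dimension, however, boundedness is the only difficulty: a single controller takes over from any bounded motion and steers the state to the origin. It can use any output, minimum phase or not, that admits a contracting observer and determines the set point nondegenerately, and it knows neither the observer nor the dimension. Our controllers search exhaustively and are meant as existence proofs. They borrow ideas from switching adaptive control~\cite{Mar85,FB86}, from the control of chaos~\cite{OGY90}, and from control-based continuation~\cite{SK08}.
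\end{abstract}

\title[Data-driven control without the linearizing output]{A note on data-driven control for\\feedback linearizable systems\\without the linearizing output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Notation}
Smooth means $C^\infty$. Norms are Euclidean, except that $\Vert a\Vert_P=(a^TPa)^{1/2}$ for a positive definite matrix $P$. The norm of a periodic sequence is the largest norm of its terms. The sampling time is $T$, and $x_j$ stands for $x(jT)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They can depend on the system being controlled and on the size of its initial motion, but not on $T$, on the noise, or on the period of any sequence. We write $O(a)$ for a quantity of norm at most $Ca$. A statement holds \emph{for small $T$} if it holds below a threshold having the same dependence as $C$.

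\section{Models}
\label{Sec:Models}
The unknown system is:
\begin{eqnarray}
\label{Sys1}
\dot{x}&=&F(x,u)=f(x)+g(x)u\\
\label{Sys2}
y&=&h(x)+d,
\end{eqnarray}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, smooth maps $f,g,h$, and $h(0)=0$. The noise satisfies $\Vert d\Vert\le\overline{d}$, where $\overline d=0$ is allowed. Solutions may escape in finite time. We use three assumptions, each of which only asks that certain objects exist.

\textbf{(A1) Feedback linearizability.} There are a diffeomorphism $\Psi$ of $\R^n$ onto $\R^n$ with $\Psi(0)=0$ and smooth maps $\alpha,\beta$, with $\beta(x)$ invertible, so that $z=\Psi(x)$ satisfies:
$$\dot z=Az+Bv,\qquad v=v(x,u)=\alpha(x)+\beta(x)u.$$
The pair $(A,B)$ consists of $m$ chains of integrators, whose lengths are the controllability indices. We set $u_0=-\beta(0)^{-1}\alpha(0)$ and $\Theta(x,u)=(\Psi(x),v(x,u))$. The map $\Theta$ is a diffeomorphism of $\R^{n+m}$ taking $(0,u_0)$ to zero.

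\textbf{(A2) Existence of a contracting observer.} In some global coordinates centered at the origin, which we take to be $x$, the following holds. For every $R$ there are a smooth map $G(\xi,y,u)$ and a positive definite matrix $P$ with:
$$G(x,h(x),u)=F(x,u),\qquad P\frac{\partial G}{\partial \xi}+\frac{\partial G}{\partial \xi}^TP\le -I,$$
the inequality being required for all $\xi\in\R^n$ and $\Vert(y,u)\Vert\le R$.

\textbf{(A3) The output determines the set point.} On each compact set, $\Vert(x,u-u_0)\Vert$ is bounded by a constant multiple of $\Vert F(x,u)\Vert+\Vert h(x)\Vert$.

We say that $h$ \emph{measures the state} if it has a smooth left inverse $\pi$, which need not be known. In that case (A2) and (A3) are automatic. Indeed, we can take $G=F(\pi(y),u)+\pi(y)-\xi$, and $F(0,u)=g(0)(u-u_0)$ with $g(0)$ injective by (A1). Assumption (A2) also holds for the globally Lipschitz systems in the observability form of~\cite{GHO92}. Unstable zero dynamics are allowed. For instance, all three assumptions hold for $\dot x=A_0x+B_0(a_1(y)+a_2(y)u)$, $y=C_0x$, with scalar input and output, whenever $(A_0,B_0,C_0)$ is minimal with no zero at the origin, $a_1$ and $a_2$ are smooth, and $a_2$ never vanishes.

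A \emph{controller} is a family, indexed by $T$, of deterministic maps $(y_0,\hdots,y_j)\mapsto u_j$, the input $u_j$ being held on $[jT,(j+1)T[$. No regularity is imposed on these maps. A controller \emph{stabilizes} a system from $\mathcal S\subset\R^n$ if there are $T^*,b>0$ so that, for $d=0$, $T\le T^*$, and $x(0)\in\mathcal S$, we have $\Vert x(t)\Vert\le b$ for all $t\ge 0$ and $\lim_{t\to\infty}x(t)=0$. This is the property studied in~\cite{TF19,FMT20}; it does not include Lyapunov stability.

Those papers take $m=p=1$ and require $h$ to be the first component of $\Psi$. Related high-gain techniques~\cite{FK08,BIR25} allow a smaller relative degree but need stable internal dynamics. Thus, in all of them, the sensor supplies a function whose regulation stabilizes the system. Such a function can be learned from data when a dictionary containing the relevant nonlinearities is available~\cite{DGPT23}. Our question is whether feedback linearizability is of any use when neither the sensor nor a dictionary reveals it.

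The controllers we construct depend only on $m$, $p$, $T$, and $\overline d$. They are built from an integer $L\ge 2$ and the quantities:
$$\Lambda=L^{3L},\qquad \delta_0=\Lambda^{-3},\qquad M=\lceil L^3/T\rceil.$$
We take for $L$ the largest integer satisfying:
\begin{equation}
\label{ChoiceL}
\Lambda^4\le\log(1/T),\qquad 4^{Q}T\le 1,
\end{equation}
or $L=2$ if there is none. The integer $Q$, defined in Section~\ref{Sec:Controller}, depends only on $L$ and $m$. Hence $L\to\infty$ as $T\to 0$. We will use without comment that, for small $T$:
$$C\le L,\qquad c\ge 1/L,\qquad T\le \Lambda^{-4}\le\delta_0/L,\qquad e^{-MT/L}\le\Lambda^{-4}.$$

\section{Approximate models}
Following~\cite{TF19}, we denote by $F_T^e(x,u)$ the state reached at time $T$ from $x$ under the constant input $u$.

\begin{proposition}
\label{Prop:Taylor}
Assume (A1). On every compact set of pairs $(x,u)$, and for $T$ small enough, $F^e_T$ is well defined and satisfies, with $(z,v)=\Theta(x,u)$:
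\begin{eqnarray}
\label{Taylor1}
F_T^e(x,u)&=&x+TF(x,u)+T^2r_T(x,u)\\
\label{Taylor2}
\Psi(F_T^e(x,u))&=&z+T(Az+Bv)+T^2r'_T(x,u).
\end{eqnarray}
The maps $r_T$ and $r'_T$ are bounded and Lipschitz continuous uniformly in $T$, and $\Vert r_T\Vert$ is at most a constant multiple of $\Vert F\Vert$.
\end{proposition}

\begin{proof}
Enclose the compact set in a closed ball. The flow is smooth in $(t,x,u)$ for $(x,u)$ in this ball and $t$ in an interval around zero. Taylor's formula with integral remainder then gives both equalities with remainders that are smooth in $(T,x,u)$. The last bound holds because $\ddot x=\frac{\partial F}{\partial x}\dot x$ under a constant input, so that $\Vert\ddot x(t)\Vert$ is at most a constant multiple of $\Vert\dot x(0)\Vert$.
\end{proof}

\section{State estimation}
\label{Sec:State}
Our controller proposes periodic input/output sequences and asks whether the system can follow them. In this section we attach a state to each such sequence. These states serve only the analysis. Assumptions (A1)--(A3) are in force until the end of Section~\ref{Sec:Controller}.

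Fix a bound $b_0$ on the initial motion and consider the compact set:
$$\mathcal K=\left\{\Theta^{-1}(s\Theta(x,u))\ :\ s\in[0,1],\ \Vert(x,u)\Vert\le b_0+1\right\}.$$
Choose an integer $R$ so that $\Vert(h(x),u)\Vert\le R-2$ on $\mathcal K$. Let $\mathcal W\subset\R^{p+m}$ be the closed ball of radius $R+1$, and let $G$ and $P$ be provided by (A2) for this ball. The sampled observer:
$$G_T(\xi,y,u)=\xi+TG(\xi,y,u)+T^2r_T(\xi,u)$$
satisfies $G_T(x,h(x),u)=F^e_T(x,u)$ exactly.

Put $c_0=1/(4\lambda_{\max}(P))$. Let $\mathcal B$ be the set $\Vert\xi\Vert_P\le b_1$, where $b_1$ is so large that $\mathcal B$ contains the states occurring in $\mathcal K$ and $c_0b_1\ge 1+\max_{w\in\mathcal W}\Vert G(0,w)\Vert_P$. By (A2), for $w\in\mathcal W$ the map $G_T(\cdot,w)$ has Lipschitz constant at most $1-2c_0T+CT^2\le 1-c_0T$ on $\mathcal B$, in the norm $\Vert\cdot\Vert_P$ and for small $T$. By the choice of $b_1$, it maps $\mathcal B$ into itself. Both facts also hold for $\xi\mapsto\xi+T\widehat G(\xi,w)$ if $\widehat G$ is close enough to $G$ in $C^1(\mathcal B\times\mathcal W)$.

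Consequently, if two sequences in $\mathcal B$ satisfy $x_{j+1}=G_T(x_j,w_j)+T\sigma_j$ and $\overline x_{j+1}=G_T(\overline x_j,\overline w_j)$ with $w_j,\overline w_j\in\mathcal W$, summing a geometric series gives:
\begin{equation}
\label{Contraction}
\Vert x_j-\overline x_j\Vert\le Ce^{-cT(j-i)}\Vert x_i-\overline x_i\Vert+C\max_{i\le l<j}\left(\Vert w_l-\overline w_l\Vert+\Vert\sigma_l\Vert\right).
\end{equation}
Also, a sampled trajectory of the system that starts in $\mathcal B$ remains there for as long as $(h(x_j),u_j)\in\mathcal W$.

A \emph{loop} is a periodic sequence $\overline w=(\overline y_j,\overline u_j)_{j\in\Z}$ in $\R^{p+m}$. We only analyze loops with $\Vert\overline w\Vert\le R$. By contraction, there is exactly one sequence $(\overline x_j)_{j\in\Z}$ in $\mathcal B$ with $\overline x_{j+1}=G_T(\overline x_j,\overline w_j)$, and it inherits every period of $\overline w$. We call it the \emph{lift} of $\overline w$. The \emph{gap} of $\overline w$ is:
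$$\gamma(\overline w)=\max_j\Vert h(\overline x_j)-\overline y_j\Vert.$$
The gap measures how far the lift is from being a trajectory, since:
\begin{equation}
\label{Pseudo}
\overline x_{j+1}=F^e_T(\overline x_j,\overline u_j)+O(T\gamma(\overline w)).
\end{equation}

\begin{proposition}
\label{Prop:Lift}
The following statements hold for small $T$ and loops of norm at most $R$.
\begin{enumerate}
\item[(a)] The lift and the gap are Lipschitz functions of the loop, with constant $C$.
\item[(b)] Let $(x_j,u_j)$ be a periodic sequence in $\mathcal K$ with $\Vert x_{j+1}-F^e_T(x_j,u_j)\Vert\le T\varepsilon$. Then the loop $(h(x_j),u_j)$ has gap $O(\varepsilon)$ and lift $x_j+O(\varepsilon)$.
\item[(c)] Let $\overline w$ have period $J$. Suppose that a trajectory satisfies $x_i\in\mathcal B$ and $\Vert(h(x_j),u_j)-\overline w_j\Vert\le\varepsilon\le 1$ for $i\le j<i+M+J$. Then $\gamma(\overline w)$ is $O(\varepsilon+\Lambda^{-4}\Vert x_i-\overline x_i\Vert)$, and so is $x_j-\overline x_j$ for $i+M\le j\le i+M+J$.
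\item[(d)] A constant loop $\overline w=(0,\overline u)$ satisfies $(\overline x,\overline u-u_0)=O(\gamma(\overline w))$ and $\gamma(\overline w)=O(\Vert\overline u-u_0\Vert)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statements (a) and (b) follow from~\eqref{Contraction} by letting $i\to-\infty$. In (c), the bound on $x_j-\overline x_j$ is~\eqref{Contraction}. It bounds the gap because $\Vert h(\overline x_j)-\overline y_j\Vert\le C\Vert x_j-\overline x_j\Vert+\varepsilon$ for $J$ consecutive indices. In (d) the lift is constant, so~\eqref{Pseudo} and Proposition~\ref{Prop:Taylor} give $F(\overline x,\overline u)=O(\gamma(\overline w))$. Since $\Vert h(\overline x)\Vert=\gamma(\overline w)$, the first bound follows from (A3). The second follows from (a), as the loop $(0,u_0)$ has lift zero and gap zero.
\end{proof}

The next result is the reason why feedback linearizability helps even when $\Psi$ is unknown. Every periodic motion can be deformed into rest at the origin, with bounds that do not depend on its period.

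\begin{proposition}
\label{Prop:Deform}
Let $\overline w$ be a loop with $\Vert\overline w\Vert\le R$ and $\Vert(\overline x_j,\overline u_j)\Vert\le b_0+1$ for all $j$. For small $T$ there is a continuous path of loops $w^s$, $s\in[0,1]$, sharing the period of $\overline w$ and satisfying:
$$w^0=(0,u_0),\qquad \Vert w^1-\overline w\Vert\le\gamma(\overline w),\qquad\Vert w^s\Vert\le R-2,\qquad\gamma(w^s)=O(T+\gamma(\overline w)).$$
\end{proposition}

\begin{proof}
Let $(z_j,v_j)=\Theta(\overline x_j,\overline u_j)$ and $\varepsilon=T+\gamma(\overline w)$. By~\eqref{Pseudo} and~\eqref{Taylor2}:
$$z_{j+1}=z_j+T(Az_j+Bv_j)+O(T\varepsilon).$$
This relation survives multiplication by $s\in[0,1]$. Using~\eqref{Taylor2} again, the sequence $(x^s_j,u^s_j)=\Theta^{-1}(sz_j,sv_j)\in\mathcal K$ satisfies $x^s_{j+1}=F^e_T(x^s_j,u^s_j)+O(T\varepsilon)$. We take $w^s_j=(h(x^s_j),u^s_j)$ and apply Proposition~\ref{Prop:Lift}(b).
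\end{proof}

\section{Loop following}
\label{Sec:Follow}
In place of estimating parameters, we try candidate tracking laws and abandon each one as soon as it misbehaves. A \emph{design} is a pair of polynomial maps with rational coefficients:
$$\widehat G:\R^\nu\times\R^{p+m}\to\R^\nu,\qquad\widehat K:\R^\nu\times\R^m\to\R^{m\times\nu},$$
for some $\nu\ge 1$. We fix, once and for all, an enumeration of the designs.

The procedure $\Follow(\overline w,\varepsilon,E)$ takes a loop of period $J$, a tolerance $\varepsilon$, and a bound $E$ on the initial error. It runs up to $L$ \emph{trials}. Trial $k$ uses the $k$th design and the number $E_k=L^{2(k-1)}E$. If it starts at step $i$, it sets $\xi_{i-M}=0$ and $\zeta_i=0$ and computes:
\begin{eqnarray}
\label{Trial1}
\xi_{j+1}&=&\xi_j+T\widehat G(\xi_j,\overline w_j)\\
\label{Trial2}
u_j&=&\overline u_j+\widehat K(\xi_j,\overline u_j)\zeta_j\\
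\label{Trial3}
\zeta_{j+1}&=&\zeta_j+T\,D\widehat G(\xi_j,\overline w_j)\,(\zeta_j,w_j-\overline w_j),
\end{eqnarray}
where $w_j=(y_j,u_j)$ and $D\widehat G$ is the full Jacobian. Equation~\eqref{Trial1} involves no measurements, so its first $M$ steps take no time. The input $u_j$ is applied only if:
\begin{equation}
\label{Check}
\Vert w_j-\overline w_j\Vert\le L\left(E_ke^{-(j-i)T/L}+\varepsilon\right).
\end{equation}
Otherwise it is discarded and the next trial starts at the same step $j$. The call \emph{succeeds}, and ends, when one trial has applied $2M+J$ inputs. It \emph{fails} when all $L$ trials have been abandoned.

\begin{proposition}
\label{Prop:Follow}
Let $\Vert\overline w\Vert\le R$ and $\varepsilon>0$, with $\overline d\le\varepsilon\le E\le\min\{\Lambda\varepsilon,\Lambda^{-2}\}$. Suppose that $x_i\in\mathcal B$ and $\Vert x_i-\overline x_i\Vert\le E$ when $\Follow(\overline w,\varepsilon,E)$ is called. Then, for small $T$:
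\begin{enumerate}
\item[(a)] throughout the call and at its end, $x_j\in\mathcal B$ and $\Vert x_j-\overline x_j\Vert\le L^{2L}E$, and the applied inputs satisfy $\Vert u_j-\overline u_j\Vert\le L^{2L}E$;
\item[(b)] if the call succeeds, then $\gamma(\overline w)\le L^2\varepsilon$, and $\Vert x_j-\overline x_j\Vert\le L^2\varepsilon$ at its end;
\item[(c)] if $\gamma(\overline w)\le\varepsilon$, then the call succeeds.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Arbitrary designs:} suppose that trial $k$ starts in $\mathcal B$ with error at most $E_k$. Whenever it applies an input,~\eqref{Check} gives $\Vert(h(x_j),u_j)-\overline w_j\Vert\le 3LE_k\le 1$. So the state stays in $\mathcal B$, and~\eqref{Contraction} bounds the error by $CLE_k\le E_{k+1}$, including at the step where the trial ends. Induction on $k$ proves (a).

Since $E_k\le\Lambda^2\varepsilon$, the last $M+J$ steps of a successful trial satisfy $\Vert(h(x_j),u_j)-\overline w_j\Vert\le 3L\varepsilon$. They begin with error at most $\Lambda^2\varepsilon$. Proposition~\ref{Prop:Lift}(c) bounds the gap and the final error by $CL\varepsilon$, which proves (b).

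\textbf{A good design:} choose $K_0$ so that $A+BK_0$ is Hurwitz, a Lyapunov matrix $P_0$ for $A+BK_0$, and define:
$$K(x,u)=\beta(x)^{-1}\left(K_0D\Psi(x)-\frac{\partial v}{\partial x}(x,u)\right).$$
For a small $\eta>0$, to be fixed below, there is a design with $\nu=n$ for which $\widehat G$ is within $\eta$ of $G$ in $C^1(\mathcal B\times\mathcal W)$ and $\widehat K$ is uniformly within $\eta$ of $K$ on the corresponding set. It does not depend on $T$, so it is among the first $L$ designs for small $T$. To prove (c) it suffices to show that its trial, say trial $k$, is never abandoned if reached. The constants below do not depend on $\eta$.

The sequence $\xi_j$ stays in $\mathcal B$, and~\eqref{Contraction} gives $\xi_j-\overline x_j=O(\Lambda^{-4}+\eta+T)=O(\eta)$ during the trial. We drop the index $j$, mark the next step with $+$, and put:
$$e=x-\overline x,\qquad\Delta=\Psi(x)-\Psi(\overline x),\qquad s=\Vert e\Vert+\Vert\zeta\Vert+\varepsilon.$$
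As the gap and the noise are at most $\varepsilon$, we have $w-\overline w=O(s)$. Suppose that $s\le\eta$ and $T\le\eta$. Expanding $G_T$ around $(\overline x,\overline w)$ and using~\eqref{Trial3}:
\begin{eqnarray}
e^+&=&e+T\,DG(\overline x,\overline w)\,(e,w-\overline w)+O(T(\eta s+\varepsilon))\notag\\
\zeta^+&=&\zeta+T\,DG(\overline x,\overline w)\,(\zeta,w-\overline w)+O(T\eta s).\notag
\end{eqnarray}
The terms in $w-\overline w$ cancel upon subtraction, and (A2) yields:
\begin{equation}
\label{ObsIneq}
\Vert e^+-\zeta^+\Vert_P\le(1-cT)\Vert e-\zeta\Vert_P+CT(\eta s+\varepsilon).
\end{equation}
Next, $u-\overline u=K(\overline x,\overline u)e+O(\Vert e-\zeta\Vert+\eta s)$ by~\eqref{Trial2}. The definition of $K$ turns this into:
$$v(x,u)-v(\overline x,\overline u)=K_0\Delta+O(\Vert e-\zeta\Vert+\eta s).$$
From~\eqref{Taylor2} and~\eqref{Pseudo} we then obtain:
\begin{equation}
\label{CtrlIneq}
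\Vert\Delta^+\Vert_{P_0}\le(1-cT)\Vert\Delta\Vert_{P_0}+CT\left(\Vert e-\zeta\Vert+\eta s+\varepsilon\right).
\end{equation}
The function $V=\Vert\Delta\Vert_{P_0}+\lambda\Vert e-\zeta\Vert_P$ is bounded above and below by positive multiples of $\Vert e\Vert+\Vert\zeta\Vert$. Fixing first $\lambda$ large and then $\eta$ small,~\eqref{ObsIneq} and~\eqref{CtrlIneq} combine into $V^+\le(1-cT)V+CT\varepsilon$. Hence, $l$ steps into the trial:
$$s\le C\left(E_ke^{-cTl}+\varepsilon\right).$$
For small $T$ this bound implies both $s\le\eta$, because $E_k\le\Lambda^{-1}$, and~\eqref{Check}. By induction on $l$ it holds throughout the trial, which is therefore not abandoned.
\end{proof}

\section{Controller design}
\label{Sec:Controller}
The controller works in three stages. It first acquires a loop $w^*$ that the system is already following, then deforms it into a constant loop with zero output, and finally refines that loop. If a stage cannot be completed as described, the controller applies $u=0$ from then on. Under the hypotheses of our theorems this does not happen for small $T$.

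\textbf{First stage, by observation.} A preliminary controller, which may simply apply a constant input, is left running while $w_j=(y_j,u_j)$ is recorded. We stop at the first step $i'$ for which some $i$ with $M\le i\le i'-M$ satisfies:
\begin{equation}
\label{Recurrence}
\Vert w_{i-l}-w_{i'-l}\Vert\le\delta_0/L,\qquad l=1,\hdots,M.
\end{equation}
The loop $w^*$ has period $J=i'-i$ and equals $w_j$ for $i\le j<i'$.

\textbf{First stage, by braking.} This alternative needs no preliminary controller. Let $q=L^2/\delta_0$. A \emph{kick} $\kappa$ is the input $\kappa/T$ applied for one sampling period, where $\kappa\in q^{-2}\Z^m$ and $\Vert\kappa\Vert\le L/q$. For $\rho=1,\hdots,L$ we traverse, depth first, the tree of all sequences of at most $q$ kicks. We go down an edge by applying its kick $\kappa$ and back up by applying $-\kappa$. We do not descend from a node at which $\Vert y\Vert>\rho$ was measured on arrival.

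On arriving at a node we also apply, for one period each, all the inputs $\overline u\in q^{-1}\Z^m$ with $\Vert\overline u\Vert\le\rho$. We stop if one of them changes the output by at most $T\delta_0/L$. Then $J=1$ and $w^*=(y,\overline u)$, with $y$ measured at the beginning of that period. The integer $Q$ in~\eqref{ChoiceL} is the number of periods this stage takes if nothing is pruned and it never stops early.

\textbf{Tests and returns.} The other two stages keep a \emph{current loop}, initially $w^*$, and a scale $\delta$, initially $\delta_0$. To \emph{test} a loop $\overline w$ with tolerance $\varepsilon$ is to call $\Follow(\overline w,\varepsilon,L^6\delta)$. To \emph{return} to $\overline w$ is to call $\Follow(\overline w,L^2\delta,\Lambda\delta)$ and make $\overline w$ current. A loop that passes its test becomes current. A failed test is followed by a return to the current loop.

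\textbf{Second stage: search.} Consider the graph whose vertices are the $J$-periodic loops with values in $(\delta_0/L)\Z^{p+m}$, together with $w^*$ as a separate root. Two vertices are adjacent when their distance is at most $\delta_0$. For each integer $\rho\ge\Vert w^*\Vert$, in increasing order, we run a depth-first search from the root over the vertices of norm at most $\rho$. That is, we test with tolerance $\delta_0$ a neighbor of the current loop not yet tested in this round, and we return to the parent when no such neighbor is left. The stage ends as soon as a constant loop with zero output passes its test.

\textbf{Third stage: refinement.} Let $(0,\overline u)$ be the current loop and $\delta'=\max\{\delta/2,\overline d\}$. We test with tolerance $\delta'$ the constant loops $(0,\overline u')$ with $\overline u'\in(\delta'/L)\Z^m$ and $\Vert\overline u'-\overline u\Vert\le L^3\delta$, until one passes. We then replace $\delta$ with $\delta'$ and repeat forever.

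\begin{proposition}
\label{Prop:Stages}
Assume (A1)--(A3) and $\overline d\le\delta_0/L$. Suppose that the first stage ends at step $i$ with $x_i\in\mathcal B$ and with a loop $w^*=(\overline y_j,\overline u_j)$ whose lift satisfies:
\begin{equation}
\label{Handover}
\Vert w^*\Vert\le R-1,\quad\max_j\Vert(\overline x_j,\overline u_j)\Vert\le b_0+1,\quad\gamma(w^*)+\Vert x_i-\overline x_i\Vert=O(\delta_0/L).
\end{equation}
Then, for small $T$, we have $(x(t),u(t))=O(1)$ for $t\ge iT$ and:
$$\limsup_{t\to\infty}\Vert(x(t),u(t)-u_0)\Vert\le C\Lambda^2\overline d.$$
\end{proposition}

\begin{proof}
\textbf{An invariant:} we claim that before each test, and before each return to a parent, the current loop $\overline w$ satisfies:
\begin{equation}
\label{Invariant}
\gamma(\overline w)\le L^2\delta,\qquad x_j\in\mathcal B,\qquad\Vert x_j-\overline x_j\Vert\le L^4\delta,
\end{equation}
as long as the loops involved have norm at most $R$. This is true initially by~\eqref{Handover}.

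A tested loop is within $L^3\delta$ of the current one. By Proposition~\ref{Prop:Lift}(a) the test starts with error at most $L^6\delta$, and its tolerance lies in $[\delta/2,\delta]$, so Proposition~\ref{Prop:Follow} applies. If the test succeeds, part (b) of that proposition gives~\eqref{Invariant} for the new loop, with the tolerance in place of $\delta$. If it fails, part (a) shows that the error relative to the current loop is at most $L^{2L+6}\delta+CL^3\delta\le\Lambda\delta$. The return then succeeds by part (c), and part (b) restores the error to at most $L^4\delta$. A return to a parent is handled in the same way, since the parent has gap at most $L^2\delta$. This proves the claim. It also shows that, during every call, the state and input are within $\Lambda^2\delta$ of the lift and input of the loop being followed.

\textbf{The search ends:} apply Proposition~\ref{Prop:Deform} to $w^*$, take a fine enough subdivision of $[0,1]$, and round the corresponding loops $w^s$ to the lattice. This produces a path in the graph from $w^*$ to a constant loop with zero output. Its vertices have norm at most $R-1$ and gap $O(\delta_0/L)\le\delta_0$, so each of them passes whenever it is tested. A completed depth-first search tests every neighbor, within the allowed norm, of every vertex that has passed. Each round is finite, and hence the stage ends at the latest in round $\rho=R-1$. In particular, no loop of larger norm is used.

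\textbf{The refinement converges:} by~\eqref{Invariant} and Proposition~\ref{Prop:Lift}(d), the current loop has $\Vert\overline u-u_0\Vert\le CL^2\delta$. So all the candidates have norm at most $R$, and the lattice point nearest to $u_0$ is one of them. Its gap is $O(\delta'/L)\le\delta'$, and therefore some candidate passes. All the candidates and their lifts satisfy $(\overline x,\overline u'-u_0)=O(L^3\delta)$, whence $(x_j,u_j-u_0)=O(\Lambda^2\delta)$ during the round. By Proposition~\ref{Prop:Taylor} the same bound holds between samples. Every round takes a finite time that is at least $MT$, and $\delta$ tends to $\overline d$. This gives the asymptotic bound. Finally, $(x,u)=O(1)$ because $x_j\in\mathcal B$ and $\Vert u_j\Vert\le R+1$ at all steps.
\end{proof}

\section{Main results}
\label{Sec:Main}

\subsection{The noise-free scenario}
Our first theorem says that one bounded motion can stand in for the linearizing output.

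\begin{theorem}
\label{Theorem1}
Consider an unknown system~\eqref{Sys1}-\eqref{Sys2} satisfying (A1)--(A3), with $\overline d=0$. For every $b_0>0$ there exist $T^*,b>0$ with the following property. Let $T\le T^*$, and take any initial state and any preliminary controller that, if left running, would keep $\Vert(x(t),u(t))\Vert\le b_0$ for all $t\ge 0$. Then the controller of Section~\ref{Sec:Controller}, started by observation, ensures $\Vert(x(t),u(t))\Vert\le b$ for all $t\ge 0$ and:
$$\lim_{t\to\infty}x(t)=0,\qquad\lim_{t\to\infty}u(t)=u_0.$$
\end{theorem}

The bounded motion need not be stable, periodic, or exciting. It could be rest at a distant unstable equilibrium, or a chaotic free motion. The preliminary controller is never used again after the first stage. It follows that a collection of systems satisfying (A1)--(A3), each with its own set of initial states, can be stabilized by one controller, with state and input bounds uniform in small $T$, if and only if some controller merely achieves such bounds.

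Three known ideas enter the proof: 1) searching through a list of controllers, as done for linear systems by M{\aa}rtensson~\cite{Mar85} and by Fu and Barmish~\cite{FB86}, and for a class of nonlinear systems by Ilchmann~\cite{Ilc97}; 2) waiting for a close return in order to capture a periodic orbit, as in the work of Ott, Grebogi, and Yorke~\cite{OGY90}; 3) moving along a family of feedback-stabilized periodic orbits, as in the work of Sieber and Krauskopf~\cite{SK08}. The estimates are in the style of contraction analysis~\cite{LS98}. What we add is that every step of the search can be undone and that, by Proposition~\ref{Prop:Deform}, the search reaches the origin inside a region independent of $T$.

\begin{proof}
The recorded sequence is bounded, so two of its disjoint windows of length $M$ are within $\delta_0/L$ of each other and the first stage ends. The loop $w^*$ has norm at most $R-1$. By~\eqref{Recurrence}, the sequence $(h(x_j),u_j)$ is within $\delta_0/L+\overline d$ of $w^*_j$ for $i-M\le j<i'$. These are $M+J$ consecutive steps. Proposition~\ref{Prop:Lift}(c) shows that $\gamma(w^*)=O(\delta_0/L)$ and that $x_j-\overline x_j=O(\delta_0/L)$ for $i\le j\le i'$. This is~\eqref{Handover} at step $i'$, and Proposition~\ref{Prop:Stages} concludes the proof.
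\end{proof}

Without a preliminary controller we have to stop the system ourselves. The subspace $\ker A$ consists of the equilibrium states, and $\ker A+\im B$ of the states that an impulse brings to rest.

\begin{theorem}
\label{Theorem2}
Consider an unknown system~\eqref{Sys1}-\eqref{Sys2} satisfying (A1), where $h$ measures the state and $\overline d=0$. The controller of Section~\ref{Sec:Controller}, started by braking, stabilizes it from every compact set $\mathcal S\subseteq\Psi^{-1}(\ker A+\im B)$.
\end{theorem}

\begin{proof}
\textbf{A path to rest:} write $\Psi(x(0))=z^e+B\kappa^0$, with $z^e\in\ker A$ and $\kappa^0$ depending linearly on $\Psi(x(0))$. Since $D\Psi\,g=B\beta$, the curve $\chi(s)=\Psi^{-1}(z^e+(1-s)B\kappa^0)$, $s\in[0,1]$, solves:
$$\chi'=g(\chi)\mu(s),\qquad\mu(s)=-\beta(\chi(s))^{-1}\kappa^0.$$
It starts at $x(0)$ and ends at a state satisfying $F(\chi(1),u^e)=0$ for some $u^e$. The curves $\chi$ and $\mu$, their derivatives, and $u^e$ are bounded uniformly over $\mathcal S$. Fix an integer $\rho^*$ so that $\Vert h(\chi(s))\Vert$ and $\Vert u^e\Vert$ never exceed $\rho^*-1$.

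\textbf{Kicks can be undone:} in the time $t/T$, a kick is the unit time flow of $Tf+g\kappa$. Its \emph{ideal} version is the unit time flow of $g\kappa$, which is exactly inverted by $-\kappa$. Ideal kicks therefore attach a well-defined state to each node of the tree.

We claim that, while $\rho\le\rho^*$, the true state after $k$ periods is within $CT(2^k-1)$ of the ideal state of the current node. By~\eqref{ChoiceL} this is $O(\sqrt T)$. Suppose the claim holds up to some time. We only descend from nodes reached with the true state in the compact set $\Vert h(x)\Vert\le\rho^*$, and an ideal kick near that set has length $O(L/q)$. So the true and ideal states met so far lie in a compact set that does not depend on $T$. On this set, and for small $T$, an ideal kick has Lipschitz constant at most $2$ and differs from the true kick by $O(T)$, while an input $\overline u$ moves the state by $O(T)$. One period thus takes an error $a$ to at most $2a+CT$, which proves the claim.

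\textbf{Braking ends:} round the vectors $\mu(l/q)/q$, $l=0,\hdots,q-1$, to $q^{-2}\Z^m$. For small $T$ these are admissible kicks and, by Gr\"onwall's inequality, their ideal states are $\chi(l/q)+O(1/q)$. Since $\sqrt T\le 2^{-Q}\le 1/q$, the same holds for the true states. Hence this branch is not pruned when $\rho=\rho^*$. At its last node, the input $\overline u$ nearest to $u^e$ changes the output by $O(T/q)\le T\delta_0/L$. So the stage stops with $\rho\le\rho^*$.

Let $b_0$ bound all pairs formed by a state met in this stage and an input of norm at most $\rho^*$. The stopping pair satisfies $F^e_T(x,\overline u)-x=O(T\delta_0/L)$ because $h$ has a smooth left inverse. Proposition~\ref{Prop:Lift}(b) gives~\eqref{Handover}, and Proposition~\ref{Prop:Stages} concludes the proof.
\end{proof}

No other controller works on a larger subspace.

\begin{theorem}
\label{Theorem3}
Let $(A,B)$ consist of chains of integrators, and let $z^0\notin\ker A+\im B$ be orthogonal to $\ker A$. For every controller, in the sense of Section~\ref{Sec:Models}, there exist a smooth system with $y=x$, satisfying (A1) for this pair with $\Psi(z^0)=z^0$, and sampling times $T_k\to 0$ for which the closed-loop solution starting at $z^0$ escapes in finite time.
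\end{theorem}

The system is the same for all the $T_k$. In this respect the result differs from the limits of feedback surveyed in~\cite{Guo02}, which concern discrete time or a fixed sampling time. It also differs from the obstruction in~\cite{MPD94}, which relies on unmeasured states and arbitrarily large initial conditions.

The proof exploits a dilemma. A controller that brakes ever harder as $T\to 0$ produces peaks, in the sense of~\cite{SK91}, and these can be turned into escapes. A controller that brakes gently needs room, and the sensor can hide how much room is left. The first half of the argument resembles the locking sequences of inductive inference~\cite{BB75}.

\begin{proof}
\textbf{A family of systems:} by hypothesis some chain, with coordinates $z_1,\hdots,z_\nu$, has $z^0_1=\hdots=z^0_{r-1}=0$ and $z^0_r\ne 0$, where $2\le r\le\nu-1$. Changing the signs of $x$ and $u$ if needed, we assume $z^0_r>0$. A \emph{triple} $(\theta,\psi,\varphi)$ consists of:
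\begin{itemize}
\item a number $\theta\in\,]0,1]$;
\item a smooth function $\psi(z_1,z_2)$ on $z_1<\theta$, equal to $z_1$ for $z_1\le 0$, with $\partial\psi/\partial z_1\ge 1$ and $\psi(z_1,z_2)\to\infty$ as $z_1\to\theta$ for each $z_2$;
\item a smooth odd function $\varphi:\R\to\R$ that is non-negative on $[0,\infty[$.
\end{itemize}
To a triple we associate the system $\dot z=Az+Bu$ on the half-space $z_1<\theta$, with $\varphi(z_\nu)$ added to the equation for $\dot z_\nu$, written in the coordinates:
$$x=(\psi(z_1,z_2),z_2,\hdots,z_n).$$
The map $z\mapsto x$ is a diffeomorphism onto $\R^n$, so this is a smooth system on $\R^n$. A solution for which $z_1$ reaches $\theta$ escapes.

To verify (A1), take an increasing diffeomorphism $\omega:\,]-\infty,\theta[\,\to\R$ equal to the identity on $]-\infty,0]$. Replace $z_1,\hdots,z_\nu$ with $\omega(z_1)$ and its first $\nu-1$ time derivatives. This change of coordinates is triangular, and its $l$th component, $l\ge 2$, is affine in $z_l$ with coefficient $\omega'(z_1)>0$. It is thus a diffeomorphism onto $\R^n$, and the input enters the $\nu$th derivative with the same coefficient. The resulting $\Psi$ is the identity where $z_1\le 0$, so it fixes $0$ and $z^0$.

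We now fix the controller and the initial state $z^0$ and suppose, aiming at a contradiction, that:
\begin{equation}
\label{NoEscape}
\text{for each triple, no escape occurs when $T$ is small enough.}
\end{equation}
The Appendix shows that~\eqref{NoEscape} has the following consequence.
\begin{itemize}
\item[(P)] Given a triple and a bounded interval, we can alter $\varphi$ outside the interval so that $z_\nu$ is bounded uniformly over all times and all small enough $T$.
\end{itemize}

\textbf{The induction hypothesis:} we construct triples $(\theta_k,\psi_k,\varphi_k)$, positive numbers $a_k<\theta_k$, $t_k$, $N_k$, and $\eta_k=2^{1-k}\eta_1$, and sets $\mathcal T_k$ of sampling times accumulating at zero, with the following property.
\begin{itemize}
\item[(H$_k$)] For each $T\in\mathcal T_k$, the solution first reaches $z_1=a_k$ at a time no later than $t_k$. Until that time $\vert z_\nu\vert\le N_k$, and at that time $z_2\ge\eta_k$.
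\end{itemize}
By causality, (H$_k$) depends only on the values of $\psi_k$ on $z_1\le a_k$ and of $\varphi_k$ on $[-N_k,N_k]$.

For $k=1$, apply (P) to any triple, obtaining a bound $N_1$. Then $z_{r+1}$ is bounded for $t\in[0,1]$, uniformly in small $T$, and so:
$$z_1(t)=\frac{z^0_rt^{r-1}}{(r-1)!}(1+O(t)),\qquad z_2(t)=\frac{z^0_rt^{r-2}}{(r-2)!}(1+O(t)).$$
Take $t_1$ small and let $a_1$ be the leading term of $z_1$ at time $3t_1/4$. The level $a_1$ is first reached during $[t_1/2,t_1]$, where $z_2$ has a positive lower bound $\eta_1$. This is (H$_1$).

\textbf{Defeating one sampling time:} pick $T_k\in\mathcal T_k$ with $T_k<1/k$. When its solution first reaches $a_k$ we have $z_2>0$, and the input is already decided until the next sample. So there is $\theta_{k+1}\in\,]a_k,\theta_k[$ such that $z_1$ reaches $\theta_{k+1}$ before that sample, with $\vert z_\nu\vert\le N_k+1$ throughout. Consequently, $T_k$ leads to an escape for every triple satisfying:
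\begin{equation}
\label{Kill}
a_k<\theta\le\theta_{k+1},\qquad\psi=\psi_k\text{ on }z_1\le a_k,\qquad\varphi=\varphi_k\text{ on }[-N_k-1,N_k+1].
\end{equation}

\textbf{Advancing the others:} add to $\psi_k$ a smooth non-decreasing function of $z_1$ that vanishes for $z_1\le a_k$ and tends to infinity at $\theta_{k+1}$, and call the sum $\psi'$. Use (P) to alter $\varphi_k$ outside $[-N_k-1,N_k+1]$. We get a triple $(\theta_{k+1},\psi',\varphi_{k+1})$ and a bound $N_{k+1}\ge N_k+1$ on $\vert z_\nu\vert$.

Consider the solutions of this triple for small $T\in\mathcal T_k$. They satisfy (H$_k$) and, by~\eqref{NoEscape}, do not escape. After $z_1$ reaches $a_k$, the velocity $z_2$ must therefore fall to $\eta_{k+1}$, and it does so before time $t_{k+1}=t_k+1/\eta_{k+1}$. Let $p_T$ be the value of $z_1$ when this first happens. Since $\nu\ge 3$, the bound on $z_\nu$ gives a bound $\vert z_3\vert\le N$ on $[0,t_{k+1}]$ that does not depend on $T$. On the arc from $z_1=a_k$ to $z_1=p_T$ we thus have:
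\begin{equation}
\label{Slope}
\left\vert\frac{dz_2}{dz_1}\right\vert\le\frac{N}{\eta_{k+1}}.
\end{equation}
With $\ell=\eta_{k+1}^2/(8N)$, this implies $p_T\ge a_k+8\ell$. Let $p^*\in[a_k+8\ell,\theta_{k+1}]$ be a cluster point of $p_T$ as $T\to 0$. Let $\mathcal T_{k+1}$ consist of the small $T\in\mathcal T_k$ with $\vert p_T-p^*\vert<\ell$, and set $a_{k+1}=p^*-\ell$. By~\eqref{Slope}, these solutions cross the strip $p^*-2\ell\le z_1\le a_{k+1}$ with $z_2\in[\eta_{k+1},1.4\,\eta_{k+1}]$. We define:
$$\psi_{k+1}(z_1,z_2)=\psi'(z_1,z_2)+\sigma_k(z_1)\tau_k(z_2),$$
where $\sigma_k$ and $\tau_k$ are smooth with values in $[0,1]$. The function $\sigma_k$ is non-decreasing, zero for $z_1\le p^*-2\ell$, and one for $z_1\ge a_{k+1}$. The function $\tau_k$ is zero on $[\eta_{k+1},1.4\,\eta_{k+1}]$ and one outside $I_k=\,]0.8\,\eta_{k+1},1.6\,\eta_{k+1}[$. For $T\in\mathcal T_{k+1}$ the added term vanishes along the solution until it reaches $a_{k+1}$. The controller cannot see it, and (H$_{k+1}$) holds.

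\textbf{The limit:} let $\theta=\lim_k a_k$, let $\psi=\psi_k$ on $z_1\le a_k$, and let $\varphi=\varphi_k$ on $[-N_k-1,N_k+1]$. These definitions are consistent and give smooth functions on $z_1<\theta$ and on $\R$. By construction:
$$\psi(a_{k+1},z_2)\ge\psi(a_k,z_2)+\tau_k(z_2).$$
The intervals $I_k$ are pairwise disjoint, so each $z_2$ has $\tau_k(z_2)=1$ for all but at most one $k$. Hence $\psi\to\infty$ as $z_1\to\theta$, and $(\theta,\psi,\varphi)$ is a triple. It satisfies~\eqref{Kill} for every $k$, so all the $T_k$ lead to escapes. This contradicts~\eqref{NoEscape}.
\end{proof}

The subspace $\ker A+\im B$ is spanned by the first and last coordinate vectors of the chains. It is all of $\R^n$ exactly when no chain is longer than two. The last two theorems therefore answer the question raised in Section~\ref{Sec:Models}.

\begin{corollary}
Fix the controllability indices and consider all the smooth systems satisfying (A1) with these indices and with $y=x$. There exists a controller stabilizing each of them from each compact set if and only if no index exceeds two. For a single input, this means $n\le 2$.
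\end{corollary}

The positive case includes the fully actuated mechanical systems with configuration space $\R^m$, with their state measured in arbitrary unknown coordinates. The kicks in Theorem~\ref{Theorem2} grow without bound as $T\to 0$, although they are confined to an initial interval of length $QT\le\sqrt T$. Some such growth is unavoidable. For $\nu=2$ and $z_2^0>0$, the proof of Theorem~\ref{Theorem3} goes through with $\varphi=0$ and without (P) once the input is assumed bounded uniformly in small $T$ for each triple, since this already gives~\eqref{Slope}.

\subsection{The noisy scenario}
When started by observation, the controller never differentiates the output. For this reason the factor $T^{-n}$ that multiplies the noise in~\cite[Theorem 8.3]{FMT20} is replaced, under our different hypotheses, by a logarithm.

\begin{theorem}
\label{Theorem4}
Consider an unknown system~\eqref{Sys1}-\eqref{Sys2} satisfying (A1)--(A3). For every $b_0>0$ there exist $T^*,b>0$ with the following property. Let $T\le T^*$, and let the noise obey a bound $\overline d\le 1/\log(1/T)$ known to the controller. Suppose that the preliminary controller, if left running, would keep $\Vert(x(t),u(t))\Vert\le b_0$ for all $t\ge 0$. Then the controller of Section~\ref{Sec:Controller}, started by observation, ensures $\Vert(x(t),u(t))\Vert\le b$ for all $t\ge 0$ and:
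$$\limsup_{t\to\infty}\Vert x(t)\Vert\le\overline d\,\log(1/T).$$
\end{theorem}

\begin{proof}
By~\eqref{ChoiceL} we have $\overline d\le\Lambda^{-4}\le\delta_0/L$. The proof of Theorem~\ref{Theorem1} then establishes~\eqref{Handover} without change. Proposition~\ref{Prop:Stages} gives boundedness and the asymptotic bound $C\Lambda^2\overline d$, which is at most $\overline d\log(1/T)$ for small $T$.
\end{proof}

None of these results gives a useful estimate of $T^*$ or of the duration of the search. Whether Theorems~\ref{Theorem1} and~\ref{Theorem2} can be realized by efficient controllers is left open.

\section*{Appendix}
We prove that~\eqref{NoEscape} implies (P). Suppose that (P) fails for a triple $(\theta,\psi,\varphi)$ and some interval. Choose $n_1\ge\vert z^0_\nu\vert$ so that $[-n_1,n_1]$ contains the interval, and set $n_k=n_1+k-1$ and $\phi_1=\varphi$. We construct functions $\phi_k$, each forming a triple with $\theta$ and $\psi$, such that $\phi_{k+1}=\phi_k$ on $[-n_k,n_k]$ and $\vert\phi_{k+1}\vert\ge\vert\phi_k\vert$ everywhere.

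Given $\phi_k$, the failure of (P) provides a sampling time $T'_k<1/k$ for which $\vert z_\nu\vert$ exceeds $n_k$. Consider the first sampling interval on which this happens. On it $z_\nu$ solves the scalar equation $\dot z_\nu=\phi_k(z_\nu)+\overline u$ with $\overline u$ constant, and it is therefore monotone. It starts in $[-n_k,n_k]$, and $\vert z_\nu\vert$ reaches some level $n'>n_k$ strictly before the interval ends.

Choose $\phi_{k+1}$ as above and so large beyond $n'$, with at least quadratic growth, that the solution of the scalar equation goes from this level to infinity in the time remaining. Now let $\phi$ be any admissible function equal to $\phi_k$ on $[-n_k,n_k]$ and with $\vert\phi\vert\ge\vert\phi_{k+1}\vert$. It produces the same samples up to the start of the interval, and hence the same input $\overline u$. By comparison, the solution escapes before the interval ends.

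The functions $\phi_k$ are eventually constant in $k$ on each compact set, so their limit $\phi$ is smooth and $(\theta,\psi,\phi)$ is a triple. Every $T'_k$ leads to an escape for this triple, contradicting~\eqref{NoEscape}.

\end{document}
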